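# Decision Bireducts beyond W[2]: Outliers, Majority Gates and Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stawicki and Ślęzak proved that finding an $\varepsilon$-bireduct with the fewest attributes is NP-hard. We determine the complexity of this problem when the number of selected attributes is the parameter. Ordinary reducts give a W[2]-complete problem. We show that for every fixed rational $\varepsilon\in(0,1)$ the bireduct problem is W[4]-hard, and we identify a circuit class for which it is complete. With two decision classes and $0<\varepsilon<1/2$, it is complete for the third level of the W-hierarchy with majority gates, and hence W[3]-hard. With bounded attribute domains, it is complete for the second level. For data streams, minimizing the number of attributes is W[4]-complete if the stream has to be covered by long temporal bireducts, and W[SAT]-hard if it has to be covered by few of them.

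**Keywords:** Bireducts, Parameterized Complexity, W-hierarchy, Data Streams.

## 1 Introduction

A decision bireduct couples a subset of attributes with a subset of objects on which those attributes determine the decision [1,2]. Stawicki and Ślęzak [3] studied bireducts that leave out at most an $\varepsilon$ fraction of objects. Building on a reduction from partial domination [4], they proved that minimizing the number of attributes is NP-hard. They also represented bireducts as ordinary reducts of a wider table, and they introduced temporal bireducts for data streams.

NP-hardness does not tell whether bireducts are harder than reducts. A finer scale is the hierarchy $\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\dots\subseteq\mathrm{W[SAT]}$, whose inclusions are believed to be strict. Finding a reduct with at most $k$ attributes is W[2]-complete [5]. The closest work to ours is that of Bläsius, Friedrich and Schirneck [6], who proved W[2]-completeness for exact functional dependencies and W[3]-completeness for inclusion dependencies. Natural problems higher up are rare, one example being the supply chain problem in [7]. We know of no earlier hardness result above W[2] for $\varepsilon$-bireducts or, equivalently, for approximate functional dependencies under the error measure $g_3$ of [8].

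Our results are collected in Table 1, where $\mathrm{W_{maj}}[t]$ is the hierarchy defined by majority gates [9]. They show that partial domination accounts exactly for the case of bounded domains, and that the general problem lies higher unless the hierarchy collapses. In particular, the translation of bireducts into reducts cannot be made parameter-preserving unless $\mathrm{W}[2]=\mathrm{W}[4]$.

**Table 1.** Complexity of selecting at most $k$ attributes, with parameter $k$. The rational number $\varepsilon\in(0,1)$ and the bounds on domains and classes are fixed.

| Problem | Complexity |
|---|---|
| Reduct | W[2]-complete [5,6] |
| $\varepsilon$-bireduct, bounded attribute domains | $\mathrm{W_{maj}}[2]$-complete |
| $\varepsilon$-bireduct, $q$ decision classes, $\varepsilon<1-1/q$ | $\mathrm{W_{maj}}[3]$-complete, so W[3]-hard |
| $\varepsilon$-bireduct, no restrictions | $\mathrm{W}^{\vee}_{\mathrm{maj}}[4]$-complete (Definition 2), so W[4]-hard |
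| Cover by long temporal bireducts | W[4]-complete |
| Cover by few temporal bireducts | W[SAT]-hard |
| The same, for binary data | W[$t$]-hard for every $t$ |

In Section 2, we fix the terminology. In Section 3, we encode majority circuits in decision systems. In Section 4, we classify the $\varepsilon$-bireduct problem. In Section 5, we turn to streams. Section 6 concludes the paper.

## 2 Basics of Bireducts and Parameterized Complexity

Let $\mathbb{A}=(U,A\cup\{d\})$ be a decision system with objects $U$, attributes $A$ and decision $d$. All values are coded by integers. A set $B\subseteq A$ *discerns* two objects if they differ on some attribute in $B$. We write $B\Rrightarrow_X d$ if $B$ discerns every two objects of $X\subseteq U$ that have different decisions.

**Definition 1.** [1,3] *A pair $(B,X)$ is a decision bireduct if $B\Rrightarrow_X d$, and this property is lost whenever $B$ is made smaller or $X$ is made larger. It is an $\varepsilon$-bireduct if also $|X|\ge(1-\varepsilon)|U|$.*

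The problem $p$-M$\varepsilon$DBP asks, given $\mathbb{A}$ and the parameter $k$, whether there is an $\varepsilon$-bireduct with $|B|\le k$.

Call the classes of objects not discerned by $B$ the *cells* of $B$. Let $\mathrm{out}(B)$ be the least value of $|U\setminus X|$ subject to $B\Rrightarrow_X d$. It is attained by keeping a most frequent decision class in each cell, and it does not increase when $B$ grows. An instance is positive iff
$$\mathrm{out}(B)\le\varepsilon|U|\quad\text{for some } B\subseteq A \text{ with } |B|\le k. \tag{1}$$
Indeed, an inclusion-minimal such $B$ and a largest $X$ for it form an $\varepsilon$-bireduct.

All reductions below are fpt many-one reductions [10]. They run in time $f(k)$ times a polynomial, and they produce a parameter at most $f(k)$, for a computable $f$. *Weighted satisfiability* asks whether a given circuit accepts an input with exactly $k$ ones.

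Our circuits consist of variables, constants, *small* gates (negation and binary AND, OR) and *large* gates of unbounded fan-in. Parallel wires are allowed and count towards the size. The *weft* of a gate is the greatest number of large gates on a path ending in that gate. The weft of a circuit is that of its output.

**Definition 2.** *Each class below consists of the problems reducible to weighted satisfiability for the indicated circuits, with depth bounded by some constant:*

- *$\mathrm{W}[t]$: weft at most $t$, and the large gates are AND and OR;*
- *$\mathrm{W_{maj}}[t]$: weft at most $t$, and the large gates are majority gates;*
- *$\mathrm{W}^{\vee}_{\mathrm{maj}}[4]$: a majority gate applied to unbounded disjunctions of majority circuits of weft at most 2.*

*The class $\mathrm{W[SAT]}$ is defined in the same way by Boolean formulas of arbitrary depth.*

The majority hierarchy is due to Fellows, Flum, Hermelin, Müller and Rosamond [9], and we use it with the conventions just stated. The class $\mathrm{W}^{\vee}_{\mathrm{maj}}[4]$ is introduced here.

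With the help of constant inputs, a majority gate can test any threshold, including AND and OR. Hence $\mathrm{W}[t]\subseteq\mathrm{W_{maj}}[t]$. We rely on two classical facts.

- **(F1)** For even $t\geq 2$, weighted satisfiability of monotone formulas with $t$ alternating levels AND, OR, …, AND, OR is W[$t$]-complete [10,11].
- **(F2)** Weighted satisfiability of arbitrary monotone formulas is W[SAT]-complete [12].

By monotonicity, one may ask for at most $k$ ones in both problems. From (F1) we get $\mathrm{W}[4]\subseteq\mathrm{W}^{\vee}_{\mathrm{maj}}[4]\subseteq\mathrm{W_{maj}}[4]$.

The following device will force attributes into a solution.

**Definition 3.** *Suppose that some disjoint non-empty sets of attributes of a system are designated as blocks. Add two attributes $b,b'$, equal to 1 on all existing objects, and make $\{b\},\{b'\}$ two further blocks. Let $A_1,\dots,A_J$ be all the blocks. The guards are the following new objects:*

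- *$o$, with all attribute values 0 and decision 0;*
- *$o_j$ for $j=1,\dots,J$, with value 1 on $A_j$, value 0 elsewhere, and decision 1.*

If $B$ misses $A_j$, then it does not discern $o$ from $o_j$. If $B$ meets all blocks, then it discerns $o$ from every $o_j$. In that case it also discerns the guards from all the original objects, because no guard has $b=b'=1$.

## 3 From Majority Circuits to Decision Systems

The link between circuits and bireducts is the following kind of function.

**Definition 4.** *Let $Z=Z_1\times\dots\times Z_K$ be a product of finite non-empty sets. A box is a set $R=R_1\times\dots\times R_K$ with $R_i\subseteq Z_i$. A box sum $P$ is a sum of terms $\pm\mathbf 1_R$, with repetitions allowed, and $|P|$ is the number of its terms. A score with $G$ groups and $q$ classes is an expression*
$$S(z)=\sum_{g=1}^{G}\max\{0,P_{g,1}(z),\dots,P_{g,q-1}(z)\},\qquad z\in Z,$$
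*in which all $P_{g,c}$ are box sums.*

An intersection of boxes is a box, so the product of box sums $P,Q$ is a box sum with $|P||Q|$ terms.

We first show that every score can be read off from the number of outliers. This includes scores with negative terms, although $\mathrm{out}$ itself is monotone.

**Proposition 1.** *Given a score $S$ with $G$ groups and $q$ classes, one can construct in polynomial time an integer $m_0$ and a system with at most $q$ decision classes, an attribute $a_0$ with values in $\{1,\dots,G\}$, and binary attributes $a_{i,v}$ for $1\le i\le K$, $v\in Z_i$, such that for all $z\in Z$*
$$\mathrm{out}(\{a_0,a_{1,z_1},\dots,a_{K,z_K}\})=m_0-S(z). \tag{2}$$

*Proof.* Objects created for group $g$ have $a_0=g$, so the groups can be treated separately. For a box $R$, an *$R$-object* has $a_{i,v}=0$ if $v\in R_i$, and $a_{i,v}=1$ otherwise. It vanishes on $a_{1,z_1},\dots,a_{K,z_K}$ iff $z\in R$. Put
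$$R^i=R_1\times\dots\times R_{i-1}\times(Z_i\setminus R_i)\times Z_{i+1}\times\dots\times Z_K.$$
Every point of $Z$ lies in exactly one of $R,R^1,\dots,R^K$.

Fix $g$. Let $w$ be the total number of terms in this group, and let $w_c$ be the number of negative terms of $P_{g,c}$. For each $c=1,\dots,q-1$, insert the following objects:

1. For each term $\pm\mathbf 1_R$ of $P_{g,c}$, one object of class 0 for each of $R,R^1,\dots,R^K$;
2. For each term $+\mathbf 1_R$, one $R$-object of class $c$;
3. For each term $-\mathbf 1_R$, one object of class $c$ for each of $R^1,\dots,R^K$;
4. A further $w-w_c$ copies of the $Z$-object, of class $c$.

Fix $z$, and consider the cell of this group on which all $a_{i,z_i}$ vanish. It contains exactly $w$ objects of class 0. Steps 2 and 3 put $P_{g,c}(z)+w_c$ objects of class $c$ into it, so with step 4 there are $w+P_{g,c}(z)$ of them. Its largest class therefore exceeds class 0 by $\max\{0,P_{g,1}(z),\dots,P_{g,q-1}(z)\}$.

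The other cells contain no objects from step 4. Each object from steps 2 and 3 has its own identical twin of class 0 from step 1. Hence class 0 is a largest class in each of those cells.

Summing over all cells and groups gives (2), where $m_0$ is the number of objects outside class 0. □

**Table 2.** The system for $S=\max\{0,\mathbf 1_R\}$, where $Z=\{1,2\}^2$ and $R=\{(1,1)\}$. There is one outlier for $z=(1,1)$, and there are two for every other $z$.

| Box | $a_0$ | $a_{1,1}$ | $a_{1,2}$ | $a_{2,1}$ | $a_{2,2}$ | $d$ |
|---|---|---|---|---|---|---|
| $R$ | 1 | 0 | 1 | 0 | 1 | 0 |
| $R^1$ | 1 | 1 | 0 | 0 | 0 | 0 |
| $R^2$ | 1 | 0 | 1 | 1 | 0 | 0 |
| $R$ | 1 | 0 | 1 | 0 | 1 | 1 |
| $Z$ | 1 | 0 | 0 | 0 | 0 | 1 |

It remains to turn circuits into scores. Fix a circuit $C$ of size $N$ and constant depth $h$, with variables $y_1,\dots,y_n$, and let $1\le k\le n\le N$. Put $D=2^h$. By tracing back through small gates, we see that every gate is a Boolean function of at most $D$ variables and large gates.

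We call a number or an expression *moderate* if its absolute value or size is at most $f(k)N^c$, where $f$ is computable and $c$ depends only on $h$. All constructions in the rest of this section take moderate time.

An input with $k$ ones is described by their positions $x_1<\dots<x_k$ in $[n]=\{1,\dots,n\}$, so that $y_v=\sum_i[x_i=v]$. The space $Z$ will have a coordinate $z_I\in[n]^I$ for every non-empty $I\subseteq[k]$ with $|I|\le2D$. It will have one more coordinate $z_0$, whose moderate range is chosen later. Thus $K\le k^{2D}+1$.

Call $z$ *valid* if there are $x_1<\dots<x_k$ with $z_I=(x_i)_{i\in I}$ for all $I$. Let $\nu(z)$ count the violated conditions among
$$(z_I)_i=z_{\{i\}}\quad(i\in I),\qquad z_{\{i\}}<z_{\{i+1\}}\quad(i<k).$$
Any integer function of at most two coordinates with moderate values is a moderate box sum. Hence $\nu$ is a moderate box sum. It is zero on valid points and at least 1 elsewhere.

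The next proof adapts the digit-splitting and squaring technique of Abboud, Lewi and Williams [13].

**Proposition 2.** *In a majority circuit, on valid points,*

*(a) every gate of weft at most 1 equals a moderate box sum;*

*(b) every gate of weft at most 2 equals $\varphi(P)$, for a moderate box sum $P$ and a function $\varphi:\{-|P|,\dots,|P|\}\to\{0,1\}$.*

*Proof.* (a) Each variable is a sum of $k$ boxes. A Boolean function of $D$ arguments is an integer polynomial of degree at most $D$ with coefficients bounded in terms of $D$. So it suffices to treat a majority gate of weft 1.

Each input of that gate is such a polynomial in the variables. After substituting $y_v=\sum_i[x_i=v]$ and collecting terms, the gate tests an inequality
$$w_1(x)+\dots+w_r(x)\ge\theta.$$
Here $r\le k^D$, and each $w_j$ is an integer function of at most $D$ entries of $x$. Adding constants to the $w_j$ and to $\theta$, we may assume that $0\le w_j<W$ for a moderate $W\ge2$.

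Put $\ell=r^2+r$ and $\beta=\lceil W^{1/\ell}\rceil$, so that $W\le\beta^\ell\le2^\ell W$. Let $u_j(x)\in\{0,\dots,\beta-1\}^\ell$ be the vector of base-$\beta$ digits of $w_j(x)$. The vector $\sum_j u_j$ lies in $\{0,\dots,r\beta-1\}^\ell$ and determines the value of the gate. It equals a given vector $s$ from this set iff
$$\sum_{i,j}\langle u_i,u_j\rangle-2\sum_j\langle u_j,s\rangle+\langle s,s\rangle=0. \tag{3}$$

There are $\ell$ inner products in (3) that depend on $x$. Each takes values in $\{0,\dots,\ell r\beta^2-1\}$. Each depends on at most $2D$ entries of $x$, so it can be read from a single coordinate $z_I$. Prescribing all their values therefore defines a box.

Add up these boxes, over all $s$ for which the gate is true and all prescriptions satisfying (3). A valid point lies in exactly one of them if the gate is true, and in none otherwise. Their number is at most
$$(r\beta)^\ell(\ell r\beta^2)^\ell\le(8\ell r^2)^\ell\, W^3,$$
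which is moderate.

(b) By (a), the number of true inputs of a majority gate of weft at most 2 is a moderate box sum. Thus every gate of weft at most 2 is a function of at most $D$ moderate box sums. We merge them by the standard pairing: the values of $P$ and $Q$ can both be recovered from the value of
$$P+(2|P|+1)Q. \tag{4}$$
At most $D-1$ such steps leave one moderate box sum. □

**Proposition 3.** *Let $C$ be a majority circuit of weft at most 3, or a circuit of the form defining $\mathrm{W}^{\vee}_{\mathrm{maj}}[4]$. One can construct a moderate score $S$ and an integer $\theta$ such that $C$ accepts an input with $k$ ones iff $S(z)\ge\theta$ for some $z\in Z$. For weft at most 3, the score has two classes. For weft at most 2, it also has only one group.*

*Proof.* Let $C$ have weft at most $t\in\{2,3\}$. Regard a variable as a majority gate with one input when necessary. Then the output is a Boolean function of at most $D$ majority gates whose inputs have weft at most $t-1$. Let $T_j$ be the sum of the inputs of the $j$-th such gate, each input being replaced by its expression from Proposition 2.

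Let $z_0=(v_j)_j$ range over those tuples of possible counts of true inputs that make the output true. If there are none, take $S=0$ and $\theta=1$, with a dummy $z_0$. Otherwise put
$$\Phi(z)=-\nu(z)-\sum_j\bigl(T_j(z)-v_j\bigr)^2 .$$
This is an integer and $\Phi\le0$ everywhere. Moreover, $\Phi$ vanishes somewhere iff $C$ accepts an input with $k$ ones.

For $t=2$, the function $\Phi$ is a moderate box sum. Take $S=\max\{0,1+\Phi\}$ and $\theta=1$.

For $t=3$, expand the squares and apply (4) to each product. This writes $\Phi$ as a sum of moderately many terms $\varphi(P)$, where $P$ is a moderate box sum and $\varphi$ has moderate integer values. If $\mu$ is the least value of $\varphi$, then
$$\varphi(P)=\mu+\sum_{v=-|P|}^{|P|}\max\Bigl\{0,\ (\varphi(v)-\mu)\bigl(1-(P-v)^2\bigr)\Bigr\}, \tag{5}$$
because only the summand with $v=P(z)$ can be non-zero. Hence $\Phi=S-\theta$ for a moderate two-class score $S$ and an integer $\theta$.

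Finally, suppose that $C$ accepts iff at least $\theta_0$ of $M$ disjunctions are true. Let $z_0$ be a dummy coordinate. By Proposition 2(b), each disjunction has the form $\bigvee_j\varphi_j(P_j)$ on valid points. This equals the maximum of 0 and all the box sums $1-(P_j-v)^2$ with $\varphi_j(v)=1$. We obtain $M$ groups, each with values in $\{0,1\}$ on the whole of $Z$.

Add the group $\max\{0,(M+1)(1-\nu)\}$, and pad the groups with zero sums so that they have the same number of classes. Take $\theta=M+1+\theta_0$. Invalid points score at most $M$, and a valid point reaches $\theta$ iff $C$ accepts the corresponding input. □

## 4 Parameterized Bireduct Optimization

With $q$ decision classes we always have $\mathrm{out}(\emptyset)\le(1-1/q)|U|$, so the problem is trivial for $\varepsilon\ge1-1/q$. For $\varepsilon=0$ it is W[2]-complete [5,6]. The following theorem covers the remaining rational values.

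**Theorem 1.** *Fix a rational $\varepsilon\in(0,1)$ and integers $p,q\ge2$ with $\varepsilon<1-1/q$. The problem $p$-M$\varepsilon$DBP is*

*(a) $\mathrm{W_{maj}}[2]$-complete for systems in which every attribute in $A$ has at most $p$ values, whether or not the number of decision classes is bounded by $q$;*

*(b) $\mathrm{W_{maj}}[3]$-complete for systems with at most $q$ decision classes;*

*(c) $\mathrm{W}^{\vee}_{\mathrm{maj}}[4]$-complete for arbitrary systems.*

*In (b) and (c), hardness holds even if all attributes in $A$ but one are binary.*

*Proof. Hardness.* Apply Proposition 3 to a circuit of the relevant type, and then apply Proposition 1. Put $e=m_0-\theta$. The circuit is a positive instance iff the left side of (2) is at most $e$ for some $z$. If $e<0$, output a fixed negative instance, such as $q$ identical objects with distinct decisions.

Otherwise take the blocks $\{a_0\}$ and $\{a_{i,v}:v\in Z_i\}$ for $i\le K$, and apply Definition 3. There are now $K+3$ blocks, and $K+3$ is the new parameter. Insert $e+1$ copies of every guard. Let $m$ be the resulting number of objects, and put
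$$\lambda=\Bigl\lceil\frac{\varepsilon m}{q-1-\varepsilon q}\Bigr\rceil,\qquad e'=e+(q-1)\lambda .$$
Insert $\lambda$ all-zero objects of each class $0,\dots,q-1$. Since $\varepsilon(m+q\lambda)\le(q-1)\lambda\le e'$, we can add further copies of $o$ until $|U|=\lceil e'/\varepsilon\rceil$. Then $\lfloor\varepsilon|U|\rfloor=e'$, and the system still has moderate size.

Consider $B$ with $|B|\le K+3$. If it misses a block $A_j$, then the $e+1$ pairs $o,o_j$ require $e+1$ outliers. The $\lambda$ tuples of all-zero objects require another $(q-1)\lambda$. So $\mathrm{out}(B)>e'$.

If $B$ meets all blocks, then $B=\{b,b',a_0,a_{1,z_1},\dots,a_{K,z_K}\}$ for some $z\in Z$. It separates the new objects from the old ones. The only mixed cell of new objects is the all-zero cell, where class 0 is the largest. Hence
$$\mathrm{out}(B)=m_0-S(z)+(q-1)\lambda,$$
which is at most $e'$ iff $S(z)\ge\theta$. By (1), the reduction is correct.

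Only $a_0$ can be non-binary. In (a) and (b) the score has two classes, so the final system has $q$ classes. In (a) there is one group, so $a_0$ is binary too.

*Membership in (b) and (c).* We may assume $1\le k\le|A|$ and require $|B|=k$ in (1). Let $y_a$ mean that $a\in B$, and order the objects. The gate
$$E_{u,u'}=\bigwedge_{a:\,a(u)\ne a(u')}\neg y_a$$
has weft 1 and says that $u,u'$ share a cell. For $u\in U$, $1\le v\le|U|$ and a class $c$, put
$$F_{u,v,c}=\Bigl(\bigwedge_{u'<u}\neg E_{u,u'}\Bigr)\wedge\Bigl[\sum_{u':\,d(u')=c}E_{u,u'}\ge v\Bigr].$$
This gate has weft 2. It says that $u$ is the first object of its cell, and that the cell has at least $v$ objects of class $c$.

The number of pairs $(u,v)$ satisfying $\bigvee_cF_{u,v,c}$ is therefore $|U|-\mathrm{out}(B)$. One majority gate compares this number with $(1-\varepsilon)|U|$, which proves (c). With at most $q$ classes, each disjunction needs only constantly many small gates, which proves (b).

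*Membership in (a).* Rename the values of every attribute so that they lie in $[p]$. We choose both the attributes and the decision rules. Let $y_{i,a}$ mean that the $i$-th chosen attribute is $a$. Let $y'_{\pi,c}$ mean that the pattern $\pi\in[p]^k$ is assigned class $c$.

Ask for $k+p^k$ ones. A circuit of weft 2 checks that at least one variable, and hence exactly one, is true for each $i$ and for each $\pi$. The number of correctly classified objects is the number of pairs $(u,\pi)$ satisfying
$$y'_{\pi,d(u)}\wedge\bigwedge_{(i,a):\,a(u)\ne\pi_i}\neg y_{i,a}.$$
Comparing it with $(1-\varepsilon)|U|$ also takes weft 2. A small gate joins the two tests. □

Partial domination is expressed by one threshold of disjunctions, so it belongs to $\mathrm{W_{maj}}[2]$. The problem underlying the NP-hardness proof in [3,4] thus reduces to case (a). Case (b) does not reduce to case (a) unless $\mathrm{W_{maj}}[2]=\mathrm{W_{maj}}[3]$.

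Theorem 1 also limits Proposition 3 of [3], which represents $(B,X)$ by a reduct of size $|B|+|U\setminus X|$. One might look for a translation in which the size of the required reduct depends on $|B|$ alone. An fpt reduction of this kind would give $\mathrm{W}[2]=\mathrm{W}[4]$. Even for two classes and a single rational $\varepsilon\in(0,1/2)$, it would give $\mathrm{W}[2]=\mathrm{W}[3]$.

## 5 Covering Data Streams with Bireducts

Now let $U$ be linearly ordered. A *temporal bireduct* [3] is a pair $(B,X)$ in which $X$ is an interval, $B\Rrightarrow_X d$, and neither can $B$ be reduced nor $X$ extended to a longer interval. One aim stated in [3] is to find stable sets of attributes that stay sufficient over wide parts of a stream. We formalize it in two ways.

**Definition 5.** *A temporal cover is a family of temporal bireducts whose intervals cover $U$. It uses the union of their attribute sets. Given $\mathbb{A}$ and the parameter $k$, consider the question whether some temporal cover uses at most $k$ attributes and*

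- *has at least $L$ objects in every interval (Long Cover);*
- *consists of at most $s$ bireducts (Small Cover).*

*The numbers $L$ and $s$ are parts of the input.*

A *$B$-conflict* is a pair $i<j$ of objects with different decisions that $B$ does not discern. An interval is *$B$-clean* if it contains no such pair.

Given a $B$-clean interval, reduce $B$ as far as possible and then extend the interval as far as possible. The result is a temporal bireduct with attributes in $B$. Conversely, the interval of any such bireduct is $B$-clean. So both problems ask for one set $B$, with $|B|\le k$, whose clean intervals cover $U$ in the required way.

**Theorem 2.** *Long Cover is W[4]-complete. Hardness holds with two decision classes and all attributes but one binary.*

*Proof.* The requirement is that for every object there is an interval of exactly $L$ objects containing it, in which every pair with different decisions is discerned by some attribute of $B$. This is a monotone AND–OR–AND–OR formula of polynomial size, which proves membership.

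For hardness we use (F1). Let
$$F=\bigwedge_g\bigvee_{\tau=1}^M F_{g,\tau},$$
where each $F_{g,\tau}$ is a conjunction of $r$ monotone clauses over a set $Y$ of variables. The fan-ins $M$ and $r$ are made uniform by repetition. The attributes are $Y$ and a label $a_0$. Values on $Y$ are 0 unless stated otherwise. Put $L=(M+1)(r+1)-1$.

For each $g$, build a part of the stream with its own set of labels:

1. Create markers $p_0,\dots,p_{2M}$, in this order. Marker $p_\tau$ has label $\tau\bmod M$ and decision $\lfloor\tau/M\rfloor\bmod2$.
2. For each clause of $F_{g,\tau}$, create two objects sharing a fresh label. The first has decision 0 and lies between $p_{\tau-1}$ and $p_\tau$. The second has decision 1, has value 1 on the variables of the clause, and lies between $p_{\tau+M-1}$ and $p_{\tau+M}$.

Before, between and after the parts, put runs of $L$ fillers with fresh labels and alternating decisions. If $a_0\notin B$, the first two fillers conflict and no long cover exists. So assume $a_0\in B$.

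In any part, the objects before $p_M$, together with the preceding run of fillers, have pairwise distinct labels. The same holds for the objects after $p_M$ and the following run. Thus all objects except the markers $p_M$ are always covered.

The markers $p_\tau$ and $p_{\tau+M}$ conflict for $0\le\tau\le M$. A clean interval containing $p_M$ therefore has first marker $p_\tau$ for some $1\le\tau\le M$, and it lies strictly between $p_{\tau-1}$ and $p_{\tau+M}$. This stretch has exactly $L$ objects. Its only pairs with equal labels are those made for the clauses of $F_{g,\tau}$. So it is clean iff $B\cap Y$ satisfies $F_{g,\tau}$.

Hence a long cover using at most $k+1$ attributes exists iff some set of at most $k$ variables satisfies $F$. □

When the number of intervals is limited, the position of one cut affects all later cuts. This lets a stream evaluate formulas of any depth. The idea of evaluating formulas by paths in ordered lanes goes back to work on planar reachability, in particular that of Barrington, Lu, Miltersen and Skyum [14].

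**Theorem 3.** *With two decision classes, Small Cover is*

*(a) W[SAT]-hard, even if all attributes but one are binary;*

*(b) W[$t$]-hard for every $t$, even if all attributes are binary.*

*Proof.* Let $F$ be a monotone formula over $Y$, with gates of unbounded fan-in. Let its height be $H-1$, where variables have height 0. Write $F(B)\in\{0,1\}$ for its value when exactly the variables in $B$ are true.

*Lanes.* The *lanes* are the integers $-H,\dots,H$. A *layer* is a set of arcs $i\to j$ between lanes, with at most one arc leaving each lane. An arc may be marked by a variable. It is *open* unless its mark belongs to $B$.

A *run* through a sequence of layers picks one open arc from each layer. Each arc must start in a lane at least as high as the one in which the previous arc ended. A layer acts on lanes by
$$i\mapsto\min\{j: \text{there is an open arc } i'\to j \text{ with } i'\ge i\}.$$
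The lowest lane in which a run can end is obtained by composing these maps. Every non-decreasing map $\psi$ is the action of a layer with unmarked arcs $i\to\psi(i)$.

For each subformula $F'$ of height $h$, we build a sequence of layers that sends 0 to $F'(B)$ and fixes all lanes $i$ with $|i|\ge h+2$. Lanes not mentioned below are fixed.

- For a variable $y$, use one layer with all arcs $i\to i$, and mark $0\to0$ by $y$. It sends 0 to 1 if $y\in B$, and to 0 otherwise.
- For an OR gate, concatenate the sequences of its children. After each child, send $1,\dots,h+1$ to $h+1$. At the very end, send $1,\dots,h+1$ to 1.
- For an AND gate, concatenate the sequences of its children. After each child, send $-h-1,\dots,0$ to $-h-1$, and send 1 to 0. At the very end, send $-h-1,\dots,-1$ to 0, and send 0 to 1.

All the added maps are non-decreasing, and the children fix the lanes $\pm(h+1)$. In an OR gate, the current lane stays 0 until the first true child, and then it stays $h+1$. In an AND gate, it returns to 0 after each true child until the first false one, and then it stays $-h-1$. In both cases the last map produces the value of the gate. This completes the induction.

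Take the sequence for $F$, and add at both ends a layer with the single unmarked arc $0\to0$. Let $T$ be the total number of layers. Then
$$\text{a run through all } T \text{ layers exists}\iff F(B)=0. \tag{6}$$

*The stream.* It consists of consecutive segments numbered $0,\dots,T$. An arc $i\to j$ of layer $\tau$ contributes two objects:

- an *opener* of class 0, placed in segment $\tau-1$ and assigned to lane $i$;
- a *closer* of class 1, placed in segment $\tau$ and assigned to lane $j$.

Each segment is sorted by lanes, with closers before openers within a lane. All attributes in $Y$ are 0, except that the closer of an arc marked by $y$ has $y=1$.

Both objects get the label $(\tau\bmod3,\,i)$. Labels are stored in a set $\Lambda$ of further attributes. For (a), $\Lambda$ is one attribute. For (b), it consists of $\lceil\log_2(6H+3)\rceil$ binary attributes.

Apply Definition 3, with each attribute of $\Lambda$ forming a block. Put $T$ repetitions of the sequence $o,o_1,\dots,o_J$ at the front of the stream. Set $s=T$.

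*Counting intervals.* A *chain* of length $c$ is a sequence of conflicts with
$$i_1<j_1\le i_2<j_2\le\dots\le i_c<j_c.$$
The least number of clean intervals covering a stream is one more than the greatest length of a chain. Indeed, no clean interval contains two of $i_1,j_1,j_2,\dots,j_c$. Conversely, scan the stream and start a new interval whenever the next object conflicts with an object of the current one. These conflicts form a chain. So $T$ intervals suffice iff there is no chain of length $T$.

If $B$ misses an attribute of $\Lambda\cup\{b,b'\}$, the guards supply such a chain. Otherwise the guards take part in no conflict, and the two objects of an arc conflict iff the arc is open. Any other conflict involves two different arcs with the same label. Their layers differ by at least 3, so this conflict crosses at least two boundaries between segments.

There are only $T$ boundaries, and different conflicts of a chain cross different ones. A chain of length $T$ thus consists of one open arc from each layer. By the order within segments, such arcs form a chain exactly when they form a run. Together with (6), this gives
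$$T\text{ clean intervals cover }U\iff \Lambda\cup\{b,b'\}\subseteq B\ \text{ and }\ F(B)=1. \tag{7}$$

The construction takes polynomial time, and the new parameter is $k+|\Lambda|+2$. Part (a) follows from (F2). Part (b) follows from (F1), since $H$ and $|\Lambda|$ are then bounded in terms of $t$. □

By (7), the reduction in (a) changes the optimum by exactly 3. We can therefore combine it with the gap amplification of Marx [15].

**Proposition 4.** *Let $\rho$ be computable, with $\rho(k)\ge k$. It is W[SAT]-hard to distinguish instances of Small Cover solvable with $k$ attributes from those not solvable with $\rho(k)$ attributes, even with two decision classes.*

*Proof.* Let $(F,k)$ be an instance from (F2), and put $k'=\rho(k+3)$. By [16], in time $2^{O(k')}|Y|^{O(1)}$ one can construct a family $\mathcal H$ of maps $Y\to[k']$ such that every set of at most $k'$ variables is mapped injectively by some member. Following [15], define
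$$F^*(B)=\bigwedge_{\eta\in\mathcal H}\ \bigvee_{I\subseteq[k'],\,|I|\le k}F\bigl(B\cap\eta^{-1}(I)\bigr).$$
This is a monotone formula of size $2^{O(k')}|F|^{O(1)}$. Constants are eliminated in the usual way, and a constant formula is mapped to a trivial instance.

A solution of $F$ of size at most $k$ satisfies $F^*$. Conversely, a solution of $F^*$ of size at most $k'$ contains a solution of $F$ of size at most $k$, as one sees by taking $\eta$ injective on it. Now apply the reduction of Theorem 3(a) to $F^*$, with parameter $k+3$. □

## 6 Conclusions

We have placed the minimal $\varepsilon$-bireduct problem exactly, for every fixed rational $\varepsilon\in(0,1)$. With bounded domains, the decision rules can be guessed along with the attributes, and the problem stays at the second level of the majority hierarchy. One many-valued attribute makes the choice of a decision in each cell a further level of majority gates. An unbounded number of decision classes adds a level of disjunctions. In streams, the order of objects makes the selection of attributes hard for every level W[$t$], even for binary data.

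Two questions remain open. First, Small Cover belongs to W[P], since a guessed set of $k$ attributes can be checked by the greedy scan, but we do not know whether it belongs to W[SAT]. Second, our reductions for $\varepsilon$-bireducts depend on the exact number of outliers. We do not know whether hardness above W[2] persists when the bound $\varepsilon|U|$ may be exceeded by a small constant factor.
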